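# Sharp acceleration exponents for potential equilibrium problems of Lipschitz type in uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a bifunction generated by the gradient of a convex function, the Lipschitz-type condition used by extragradient methods in Banach spaces means smoothness relative to a kernel, namely the squared norm. We determine how far such problems can be accelerated in the worst case. Consider bounded convex subsets of smooth $q$-uniformly convex spaces, a known kernel of Hölder order $r\in(1,3]$, and $N$ first-order queries at feasible points. The optimal exponent for the error in the objective is
$$\min\{2,\ \max\{1,\ r-1+r/q\}\},$$
with bounds that match up to a factor $N^{\varepsilon}$. For $r\le2$ the lower bound holds with the squared norm as kernel. In particular, there is a $2$-uniformly convex and uniformly smooth space in which no method, inertial or not, improves the exponent $1$. For $r>2$ the upper bound comes from a nested inertial method.

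*Keywords:* Equilibrium problem, Lipschitz-type condition, relative smoothness, inertial method, oracle complexity, Banach spaces.

*2020 MSC:* 47J25, 90C25, 90C60, 46B20.

## 1. Introduction

Throughout, $E$ is a real Banach space and $C\subset E$ is nonempty, closed and convex. Given a bifunction $g:C\times C\to\mathbb R$ that vanishes on the diagonal, the equilibrium problem asks for $\bar x\in C$ with
$$g(\bar x,y)\ge0\qquad\forall\,y\in C.\tag{1}$$
Harbau [11] studied (1), together with a fixed point problem, in uniformly convex and uniformly smooth spaces. The bifunction there satisfies the Lipschitz-type condition
$$g(x,y)+g(y,z)\ge g(x,z)-c_1\phi(y,x)-c_2\phi(z,y)\qquad\forall\,x,y,z\in C,\tag{2}$$
where $\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2$ and $J$ is the duality mapping. The algorithm of [11] contains an inertial step, which is meant to make it faster. Strong convergence is proved, but no rate. We ask how much speed can be gained under (2) in such spaces, by inertia or by any other device.

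For general monotone problems the gap cannot be guaranteed to decay faster than $1/N$, even in Hilbert space [17]. The place to look for acceleration is therefore the *potential* case $g(x,y)=\langle y-x,f'(x)\rangle$ with $f$ convex, where Nesterov's method [16] gives $1/N^2$ in Hilbert space. Write $D_f(y,x)=f(y)-f(x)-\langle y-x,f'(x)\rangle$. After scaling, (2) becomes
$$0\le D_f(y,x)\le D_h(y,x)\qquad\forall\,x,y\in C,\tag{3}$$
with the *kernel* $h=\frac12\|\cdot\|^2$. This is the relative smoothness of Bauschke, Bolte and Teboulle [4] and of Lu, Freund and Nesterov [14]. They proved the rate $1/N$, for general kernels, for the method
$$x_{k+1}\in\operatorname*{argmin}_{y\in C}\{g(x_k,y)+D_h(y,x_k)\}.\tag{4}$$

Whether (4) can be accelerated has been studied since then. Dragomir et al. [7] showed that it cannot when the kernel is a black box built together with the objective. Recently, Aguirre and Ostrovskii [1] proved the same for one known kernel, the entropy, whose gradient is unbounded. On the positive side, Hanzely, Richtárik and Xiao [10] obtain acceleration under a triangle scaling inequality, and Scieur [18] gives adaptive rates that hold a posteriori.

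If $h$ is Hölder smooth of order $r\le2$, then so is $f$. In a $q$-uniformly convex space the method of Nemirovskii and Nesterov [15] then has exponent $r-1+r/q$. Guzmán and Nemirovski [9] showed that this exponent is optimal in $\ell_q$ for the class of all Hölder smooth functions. Their bound says nothing about the smaller class (3), in which one known function must dominate the curvature of every objective at every point.

The purpose of this paper is to prove that, for known kernels of order $r\in(1,3]$ on bounded subsets of smooth $q$-uniformly convex spaces, the optimal worst-case exponent is
$$\gamma(r,q)=\min\{2,\ \max\{1,\ r-1+r/q\}\}.\tag{5}$$
Here methods query $f$ and $f'$ at points of $C$, and only these queries are counted. Two parts of the proof are new.

* **The upper bound for $r>2$** (Theorem 3.2). Regularity of the kernel beyond order two improves the exponent, although $f$ itself need not be twice differentiable.
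* **The lower bound** (Theorem 3.8), which also covers randomized methods. We construct one kernel that dominates a whole tree of hard objectives. For $r\le2$ we turn it into the squared norm of an $r$-uniformly smooth, $q$-uniformly convex space, so the bound holds under (2) itself.

## 2. Preliminaries

Let $1<p\le2\le q<\infty$. The space $E$ is *$q$-uniformly convex* if its modulus of convexity is at least $ct^q$, and *$p$-uniformly smooth* if its modulus of smoothness is at most $ct^p$, for some $c>0$. Such spaces are reflexive.

**Definition 2.1.** Let $C$ lie in the unit ball of $E$ and let $1<r\le3$. A *kernel of order $r$ with constant $M$* is a function $h$, Fréchet differentiable near $C$ and convex on $C$, with the following property for all $x,y\in C$.

1. If $r\le2$, then $D_h(y,x)\le M\|y-x\|^r$.
2. If $r>2$, then $h''(x)$ exists and is positive semidefinite, $\|h''(x)\|\le M$, and $\|h''(x)-h''(y)\|\le M\|x-y\|^{r-2}$.

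We denote by $\mathcal F(C,h)$ the set of functions that are differentiable near $C$ and satisfy (3).

**Definition 2.2.** An *$N$-query method* knows $E$, $C$ and $h$. It adaptively chooses at most $N$ points of $C$, receives $f$ and $f'$ at each, and returns a point $\hat x\in C$. Its *error* is $f(\hat x)-\min_Cf$.

**Lemma 2.3** (cf. [6]). *Let $f$ be convex and $g(x,y)=\langle y-x,f'(x)\rangle$. Then (2) holds with $c_1=c_2=\frac12$ if and only if (3) holds with $h=\frac12\|\cdot\|^2$.*

*Proof.* We have $\phi=2D_h$ and
$$g(x,z)-g(x,y)-g(y,z)=D_f(y,x)+D_f(z,y)-D_f(z,x).$$
So (3) implies (2). Conversely, (2) with $z=x$ says that $h'-f'$ is monotone on $C$. Thus $h-f$ is convex on $C$. □

**Lemma 2.4** ([19, 20]). *Let $1<p\le2\le q<\infty$. All constants below are positive and depend only on $E$, $p$, $q$.*

1. *If $E$ is smooth and $q$-uniformly convex, then $D_{\|\cdot\|^q}(y,x)\ge\mu\|y-x\|^q$.*
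2. *If $E$ is $q$-uniformly convex, then $\frac12\|x\|^p+\frac12\|y\|^p-\|\frac{x+y}2\|^p\ge c\|x-y\|^q$ on the unit ball.*
3. *$E$ is $p$-uniformly smooth if and only if*
$$\|x+e\|^p+\|x-e\|^p-2\|x\|^p\le c\|e\|^p\qquad\forall\,x,e\in E.\tag{6}$$
*In that case $\frac12\|\cdot\|^2$ is a kernel of order $p$ on the unit ball.*

**Lemma 2.5** ([13, Theorem 1.f.1]). *Let $1<p\le2\le q<\infty$. A Banach lattice that is $p$-convex and $q$-concave, both with constant $1$, is $p$-uniformly smooth and $q$-uniformly convex.*

These two lattice properties are preserved by $\ell_t$-sums with $p\le t\le q$.

**Lemma 2.6** ([5]). *Let $\varphi$ and $V$ be convex on $C$, with $V$ Gâteaux differentiable. If $z^+$ minimizes $\varphi+D_V(\cdot,z)$ over $C$, then*
$$\varphi(z^+)+D_V(z^+,z)\le\varphi(u)+D_V(u,z)-D_V(u,z^+)\qquad\forall\,u\in C.$$

## 3. Main Results

We begin with the method. Let $E$ be smooth and $q$-uniformly convex, let $h$ be a kernel of order $r$ with constant $1$, and let $f\in\mathcal F(C,h)$. Put $B(x)[e]=\frac12h''(x)[e,e]$ if $r>2$, and $B=0$ otherwise. Put also
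$$\bar r=\min\{r,q\},\qquad\beta=r-1+\bar r/q.$$

A *$(\kappa,\nu,\xi)$-routine* takes a closed convex set $C'\subset C$ and a point $\theta\in C'$. It returns a point $x\in C'$ and a continuous convex function $\ell$, with $\ell\le f$ on $C$, such that
$$f(x)\le\ell(u)+\kappa B(\theta)[u-\theta]+\nu\|u-\theta\|^r+\xi\qquad\forall\,u\in C'.\tag{7}$$
One query gives a $(1,1,0)$-routine. Indeed, let $\ell$ be the tangent to $f$ at $\theta$, and let $x$ minimize the right side of (7). Then (3) and Taylor's formula give (7). If $r\le2$, this is also a $(0,1,0)$-routine.

Suppose that a $(\kappa,\nu,\xi)$-routine is given, together with $C'$, a point $a\in C'$, a radius $\delta>0$ and an integer $n\ge1$. With $\mu$ from Lemma 2.4, set
$$C_\delta=\{z\in C':\|z-a\|\le\delta\},\qquad A_k=(k/n)^3,\qquad\tau_k=1-A_{k-1}/A_k,$$
$$V(z)=9\kappa n^{-2}B(a)[z-a]+\lambda\delta^{-q}\|z-a\|^q,\qquad\lambda=54\mu^{-1}\nu\delta^rn^{-\beta}.$$
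Starting from $x_0=z_0=a$, compute for $k=1,\dots,n$
$$\begin{cases}\theta_k=x_{k-1}+\tau_k(z_{k-1}-x_{k-1}),\\ (x_k,\ell_k)=\text{the output of the routine on }(C_\delta,\theta_k),\\ z_k\in\operatorname*{argmin}\limits_{z\in C_\delta}\{A_k\ell_k((1-\tau_k)x_{k-1}+\tau_kz)+D_V(z,z_{k-1})\}.\end{cases}\tag{8}$$
This is an inertial scheme of the type in [2, 15], with the Hessian of the kernel frozen at $a$. We shall use it as its own routine. Nested accelerated schemes appear in other settings in [8, 12].

**Lemma 3.1.** *Let $\ell=\max_k\ell_k$ and $c_0=54(1+1/\mu)$. For every $u\in C_\delta$,*
$$f(x_n)\le\ell(u)+9\kappa n^{-2}B(a)[u-a]+c_0(\kappa+\nu n^{-\beta})\delta^r+n\xi.\tag{9}$$

*Proof.* Put $\Delta=z_k-z_{k-1}$, $t=\|\Delta\|/\delta\le2$ and $u_k=\theta_k+\tau_k\Delta$. Since $\tau_k\le3/k$, we have $A_k\tau_k^2\le9n^{-2}$ and $A_k\tau_k^r\le27n^{-r}$. Moreover,
$$B(\theta_k)[\Delta]\le B(a)[\Delta]+4\delta^r,\qquad t^r\le2t^{\bar r}\le2n^{-\bar r/q}(1+nt^q).$$
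Hence (7) at $u_k$ and Lemma 2.4(1) give
$$A_kf(x_k)\le A_k\ell_k(u_k)+D_V(z_k,z_{k-1})+\epsilon_0,$$
where $\epsilon_0=36\kappa\delta^rn^{-2}+54\nu\delta^rn^{-\beta-1}+\xi$. By Lemma 2.6 and the convexity of $\ell_k$,
$$A_kf(x_k)\le A_{k-1}f(x_{k-1})+(A_k-A_{k-1})\ell(u)+D_V(u,z_{k-1})-D_V(u,z_k)+\epsilon_0.$$
Sum over $k$ and use $D_V(u,a)=V(u)\le9\kappa n^{-2}B(a)[u-a]+\lambda$. □

**Theorem 3.2.** *Let $E$ be smooth and $q$-uniformly convex, and let $1<r\le3$ and $\varepsilon>0$. There is $c=c(E,q,r,\varepsilon)$ with the following property. For every closed convex subset $C$ of the unit ball, every kernel $h$ of order $r$ with constant $M$, and every $N\ge1$, some deterministic $N$-query method has error at most*
$$cMN^{-\gamma(r,q)+\varepsilon}$$
*on all of $\mathcal F(C,h)$. If $r\le2$, one may take $\varepsilon=0$.*

*Proof.* We may assume $M=1$. Write $\gamma=\gamma(r,q)$.

**Step 1: $r\le2$.** This case is known [4, 14, 15]. For the iterates (4), Lemma 2.6 gives $f(x_{k+1})-f(u)\le D_h(u,x_k)-D_h(u,x_{k+1})$. Their average therefore has error at most $4/N$. Lemma 3.1 with $\kappa=0$, $C'=C$, $\delta=2$ and $n=N$ gives error at most $4c_0N^{-\beta}$. We use the better of the two methods.

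**Step 2: improving a routine.** Let $r>2$, so that $\gamma=\min\{2,\beta\}$. Fix integers $I,n\ge2$. Given $(C',a)$, run (8) for $\delta=2,1,\frac12,\dots$, stopping at the first $\delta\le n^{-3I}$. Return the best of the final points and the maximum of all the minorants.

For $u\in C'$, apply (9) with the smallest of these radii that is at least $\|u-a\|$. This radius satisfies $\delta^r\le8\|u-a\|^r+n^{-3I}$. We thus obtain a new routine with parameters
$$\kappa'=9\kappa n^{-2},\qquad\nu'=8c_0(\kappa+\nu n^{-\beta}),\qquad\xi'=n\xi+\nu'n^{-3I}.\tag{10}$$
It makes $O(n\log n)$ calls to the old routine and $O(\log n)$ further queries. Here and below, the implied constants depend only on $I$ and $\mu$.

**Step 3: nesting.** Start from $(1,1,0)$ and apply Step 2 repeatedly. After $j$ rounds, $1\le j\le I$, induction on (10) gives
$$\kappa_j=O(n^{-2j}),\qquad\nu_j=O(n^{-\gamma(j-1)}),\qquad\xi_j=O(n^{j-3I}).$$
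The last routine uses $O((n\log n)^I)$ queries. Apply it with $C'=C$, and take for $u$ a minimizer of $f$. By (7) its error is $O(n^{-\gamma(I-1)})$.

Now choose $I>4/\varepsilon$, and then the largest $n$ for which the number of queries is at most $N$. The finitely many small $N$ are absorbed in $c$, since one step of (4) has error at most $4$. □

We turn to the lower bound. Fix $r\in(1,3]$ and $q\ge2$, and put $p=\min\{r,2\}$. For integers $I\ge1$ and $K\ge4$, let
$$m_j=K^j,\qquad n=m_I,\qquad R=n^{1+1/q}.$$
We write $\lesssim$ for an inequality up to a factor $c(\log K)^c$, where $c$ depends only on $I$.

Let $T$ be the tree of words of lengths $1,\dots,n$ in an alphabet of $n^2$ letters. A *branch* consists of a word of length $n$ and its prefixes. The $i$-th ancestor of $w$ is denoted by $w^{(i)}$. For $x\in\mathbb R^T$ we put $x_{w^{(i)}}=+\infty$ if $i\ge|w|$. Let
$$P=\Big\{x\in\mathbb R_+^T:\ \sum_{|v|=1}x_v\le n,\quad\sum_{v'\text{ child of }v}x_{v'}\le x_v\ \ \forall\,v\Big\}.$$
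Each $x\in P$ is nonincreasing along branches, and its sum over an antichain of descendants of $v$ is at most $x_v$.

Define a lattice norm on $X=\mathbb R^T$ recursively from the leaves:
$$[e]_v=\Big(|e_v|^q+\Big(\sum_{v'\text{ child of }v}[e]_{v'}^p\Big)^{q/p}\Big)^{1/q},\qquad\|e\|=\Big(\sum_{|v|=1}[e]_v^p\Big)^{1/p}.$$
This lattice is $p$-convex and $q$-concave with constants $1$. On each branch the norm is that of $\ell_q$. The set $P$ is the convex hull of $0$ and the vectors $n\mathbf 1_{\{w\text{ and its ancestors}\}}$, so it lies in the ball of radius $R$.

**Lemma 3.3.** *If $W\subset T$ meets every branch in at most $m$ nodes, then*
$$\sum_{v\in W}|e_v|^p\le m^{1-p/q}\|e\|^p.\tag{11}$$

*Proof.* We prove the corresponding bound for the subtree at $v$, with $[e]_v$ in place of $\|e\|$, by induction from the leaves. If $v\notin W$, add the bounds for the children. If $v\in W$, the sum is at most $|e_v|^p+(m-1)^{1-p/q}\sum_{v'}[e]_{v'}^p$. By Hölder's inequality this is at most $m^{1-p/q}[e]_v^p$. □

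The hard objectives are smooth versions of the staircase maxima of [9]. The feature we need is that the smoothing width grows with the coordinate. For a branch $\sigma$ with nodes $\sigma_1,\dots,\sigma_n$, write $y_k=x_{\sigma_k}$ and, for $y_k>-1$, define
$$f_\sigma(x)=\min_{u\in\mathbb R}\Phi(u,y),\qquad\Phi(u,y)=-u+\frac13\sum_{k=1}^n\frac{(u-k-y_k)_+^3}{(1+y_k)^2}.\tag{12}$$
Call a node $w$ *steep* for $x$ if $x_{w^{(i)}}\ge(i-1)/2$ for all $i\ge1$.

**Lemma 3.4.** *The function $f_\sigma$ is convex and of class $C^2$, and $\min_Pf_\sigma\le-n-1$. For $x\in P$,*
$$f_\sigma''(x)[e,e]\le8\sum_{w\text{ steep}}\frac{e_w^2}{1+x_w}.\tag{13}$$
*If $x\in P$, $k\le n-2$ and $x_{\sigma_k}<1$, then $f_\sigma(x)>-k-3$, and $f_\sigma(x)$ and $f_\sigma'(x)$ depend on $\sigma$ only through $\sigma_{k+2}$.*

*Proof.* Each summand in (12) is a perspective of $t_+^3$ composed with an affine map. So $\Phi$ is jointly convex and $C^2$, and $f_\sigma$ is convex.

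Put $t_k=(u-k-y_k)_+/(1+y_k)$. The minimizer $u=u(y)$ is determined by $\sum_kt_k^2=1$, and $\Phi_{uu}>0$ there. Hence $u(y)$ is $C^1$ and $f_\sigma$ is $C^2$. Its Hessian in $y$ is bounded above by
$$\Phi_{yy}=\operatorname{diag}\big(2t_k(1+t_k)^2/(1+y_k)\big).$$
Since $t_k\le1$, we have $u\le k+2y_k+1$ for every $k$. If $t_k>0$, then $u>k$, and therefore $y_{k-i}>(i-1)/2$ for $1\le i<k$. Thus $\sigma_k$ is steep, which proves (13).

At $x=n\mathbf 1_\sigma$, the choice $u=n+1$ gives $f_\sigma(x)\le-n-1$. Finally, if $y_k<1$, then $u<k+3$. So $f_\sigma(x)\ge-u>-k-3$, and $t_l=0$ for $l\ge k+3$. Hence $u$, $f_\sigma(x)$ and $f_\sigma'(x)$ are determined by the first $k+2$ nodes of $\sigma$. □

An entropy summed over all nodes would dominate (13), but it is not smooth enough, because a whole branch of small coordinates contributes to its curvature. We keep the curvature of a node only when its ancestors are large. This destroys convexity, and we restore it one scale at a time.

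Fix a nondecreasing $C^\infty$ function $\eta$ with $\eta=0$ on $(-\infty,\frac12]$ and $\eta=1$ on $[1,+\infty]$. As $\eta\ge0$ and $\eta''$ is bounded, $(\eta')^2\le c\,\eta$. For $0\le j\le I$ put
$$b_j(t)=\big((m_j+t)\log(1+t/m_j)-t\big)\big(1-\eta(2t/m_{j+1})\big).$$
Then $b_j(0)=b_j'(0)=0$, and $b_j=0$ on $[m_{j+1}/2,\infty)$. On $[0,m_{j+1}/4]$ we have $b_j''(t)=1/(m_j+t)$. Direct differentiation gives, for $t\ge0$,
$$|b_j|\lesssim t,\qquad(b_j')^2\lesssim\frac t{m_j+t},\qquad|b_j''|+|b_j'''|\lesssim\frac1{m_j+t}.\tag{14}$$
Define
$$G_{l,w}(x)=\frac1{m_l}\sum_{i=2m_l+1}^{3m_l}\eta\Big(\frac{x_{w^{(i)}}}{m_l}\Big),\qquad\chi_{j,w}=\prod_{l=j+1}^IG_{l,w},\qquad F_j(x)=\sum_{w\in T}b_j(x_w)\chi_{j,w}(x),$$
with $\chi_{I,w}=1$. For $x\in P$ consider the quadratic forms
$$Q_j[e]=\sum_{w:\ x_w\le m_{j+1}/4}\frac{\chi_{j,w}(x)\,e_w^2}{m_j+x_w},\qquad S_j=\sum_{l=j}^IQ_l,\qquad S_{I+1}=0,$$
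and the sets
$$W_l=\{v:\ x_v\le m_{l+1}/2<x_{v^{(3m_{l+1})}}\}.$$
By monotonicity, $W_l$ meets each branch in at most $3m_{l+1}$ nodes. Every nonzero term of $Q_l$ is indexed by $W_l$. For $a\in\mathbb R_+^T$ put
$$\Omega_j[a]=\sum_{l=j}^I\frac1{m_l}\sum_{v\in W_l}a_v.$$
With powers of vectors taken coordinatewise, (11) gives
$$S_j[e]\le\Omega_j[e^2],\qquad\Omega_j[|e|^p]\lesssim Km_j^{-p/q}\|e\|^p.\tag{15}$$

**Lemma 3.5.** *There is $\Lambda$ with $1\le\Lambda\lesssim1$ such that $H=\sum_{j=0}^I(8\Lambda)^jF_j$ satisfies, at every $x\in P$ and in all directions,*
$$|F_j''|\lesssim S_j,\qquad H''\ge\tfrac14S_0,\qquad f_\sigma''\le160H''\quad\text{for every branch }\sigma.\tag{16}$$

*Proof.* **Step 1: a summation estimate.** Fix $j$ and $x\in P$. Call $w$ *live* if $x_w\le m_{j+1}/2$ and $x_{w^{(3m_l)}}>m_l/2$ for all $l$ with $j<l\le I$. If $w$ is not live, one factor of $b_j\chi_{j,w}$ vanishes at $x$ together with all its derivatives. So only live nodes contribute to the derivatives of $F_j$ at $x$.

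Live nodes belong to $W_j$. If $l>j$ and $v$ is an ancestor of a live node with $x_v\le m_l$, then $v\in W_l$, by monotonicity. For $a\ge0$ put
$$\langle a\rangle_{l,w}=\frac1{m_l}\sum_va_v,$$
where the sum is over the ancestors $v=w^{(i)}$ with $2m_l<i\le3m_l$ and $x_v\le m_l$. Then
$$|G_{l,w}^{(k)}[e,\dots,e]|\lesssim m_l^{-k}\langle|e|^k\rangle_{l,w}\qquad(k=1,2,3).\tag{17}$$
The live descendants of $v$ split into at most $3m_{j+1}$ antichains, so their coordinates add up to at most $3m_{j+1}x_v$. Exchanging the sums gives, for $l>j$,
$$\sum_{w\text{ live}}x_w\langle a\rangle_{l,w}\le3m_{j+1}\sum_{v\in W_l,\ x_v\le m_l}a_v.\tag{18}$$

**Step 2: the derivatives of $\chi_{j,w}$.** Put $d_l^2=m_l^{-2}\langle e^2\rangle_{l,w}$. By $(\eta')^2\le c\eta$ and the Cauchy–Schwarz inequality,
$$|G_{l,w}'[e]|\lesssim\sqrt{G_{l,w}}\,d_l,\qquad|G_{l,w}''[e,e]|\lesssim d_l^2.$$
All factors $G_{l,w}$ lie in $[0,1]$. In the product rule, the term with one derivative on the factor $l$ is therefore $\lesssim\sqrt{\chi_{j,w}\chi_{l,w}}\,d_l$. The term with derivatives on the factors $l$ and $l'$, equal or not, is $\lesssim\sqrt{\chi_{l,w}\chi_{l',w}}\,d_ld_{l'}$. With $U_w=\sum_{l>j}\chi_{l,w}d_l^2$ we obtain
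$$|\chi_{j,w}'[e]|\lesssim\sqrt{\chi_{j,w}U_w},\qquad|\chi_{j,w}''[e,e]|\lesssim U_w.$$
If $v$ is an ancestor of $w$, then $\chi_{l,w}\le\chi_{l,v}$, because $x$ is nonincreasing along branches and $\eta$ is nondecreasing. Apply (18) to $a_v=\chi_{l,v}e_v^2$ and use $m_{j+1}\le m_l\le m_{l+1}/4$. This yields
$$\sum_{w\text{ live}}x_wU_w\le6S_{j+1}[e].\tag{19}$$

**Step 3: convexity.** We have
$$F_j''[e,e]=\sum_{w\text{ live}}\big(b_j''\chi_{j,w}e_w^2+2b_j'e_w\chi_{j,w}'[e]+b_j\chi_{j,w}''[e,e]\big).$$
In the first term, the nodes with $x_w\le m_{j+1}/4$ contribute exactly $Q_j$. The other live nodes occur only when $j<I$. They satisfy $m_{j+1}/4<x_w\le m_{j+1}/2$, and therefore
$$\sum_{w\text{ live},\ x_w>m_{j+1}/4}\frac{\chi_{j,w}e_w^2}{m_j+x_w}\lesssim Q_{j+1}[e].$$
By (14), (19) and Cauchy–Schwarz, the second term sums in absolute value to $\lesssim\sqrt{S_jS_{j+1}}$, and the third to $\lesssim S_{j+1}$. Hence, for some $\Lambda$ independent of $x$ and $j$ with $1\le\Lambda\lesssim1$,
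$$|F_j''-Q_j|\le\tfrac12Q_j+\Lambda S_{j+1}.$$
This gives the first claim. In the resulting lower bound for $H''$, the coefficient of $Q_l$ is
$$\tfrac12(8\Lambda)^l-\Lambda\sum_{j<l}(8\Lambda)^j\ge\tfrac14(8\Lambda)^l\ge\tfrac14.$$
This gives the second.

**Step 4: domination.** If $w$ is steep, then $x_{w^{(i)}}\ge m_l$ for $i>2m_l$. So all $G_{l,w}$ equal $1$. Take the least $j$ with $x_w\le m_{j+1}/4$. Then $m_j+x_w\le5(1+x_w)$. By (13), $f_\sigma''\le40S_0\le160H''$. □

**Lemma 3.6.** *There is $M>0$ with $M\lesssim K^2\max\{1,n^{2-r-r/q}\}$ such that the following holds for all $x,y\in P$.*

1. *If $r>2$, then $\|H''(x)\|\le M$ and $\|H''(x)-H''(y)\|\le M\|x-y\|^{r-2}$.*
2. *If $r\le2$, then*
$$|\langle e,H'(y)-H'(x)\rangle|\le D_H(y,x)+M\|e\|^r\qquad\forall\,e\in X.\tag{20}$$

*Proof.* **Step 1: $r>2$.** Here $p=2$, so (15) and (16) give $\|F_j''\|\lesssim K$.

Let $\|e\|\le1$, so that all $|e_v|\le1$, and put $d_w^2=\sum_{l>j}m_l^{-2}\langle e^2\rangle_{l,w}\lesssim1$. By (17), the first derivative of $\chi_{j,w}$ in direction $e$ is $\lesssim d_w$ in absolute value. The second and third derivatives are $\lesssim d_w^2$. By (14), (18) and (15),
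$$|F_j'''[e,e,e]|\lesssim\sum_{w\text{ live}}\Big(\frac{e_w^2}{m_j}+x_wd_w^2\Big)\lesssim\Omega_j[e^2]\lesssim K.$$
By polarization, $\|H''\|+\|H'''\|\lesssim K$ on the convex set $P$. Since $\min\{1,t\}\le t^{r-2}$, assertion 1 follows.

**Step 2: a bound along segments.** Now let $r=p\le2$. Put $\Delta=y-x$, and let $s(t)$ be the value of $S_0[\Delta]$ at the point $x+t\Delta$. We have
$$\frac1{2n}\sum_v\Delta_v^2\le s(t)\le(I+1)\sum_v\Delta_v^2,\qquad D_H(y,x)\ge\frac14\int_0^1(1-t)s(t)\,dt.$$
The first lower bound comes from $Q_I$. Hence $\int_0^1(1-t+1/n)s(t)\,dt\lesssim D_H(y,x)$. By Cauchy–Schwarz and $\log(n+1)\lesssim1$,
$$\int_0^1\sqrt{s(t)}\,dt\lesssim\sqrt{D_H(y,x)}.\tag{21}$$

**Step 3: proof of (20).** Fix $j$ and write $e=e^-+e^+$, where $e^-$ keeps the coordinates with $|e_v|\le m_j$. At every point of $P$, (14), (17), (18) and (15) give
$$|F_j'[e^+]|\lesssim m_{j+1}\Omega_j[|e^+|]\le Km_j^{2-r}\Omega_j[|e|^r]\lesssim K^2m_j^{2-r-r/q}\|e\|^r,$$
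$$S_j[e^-]\le m_j^{2-r}\Omega_j[|e|^r]\lesssim Km_j^{2-r-r/q}\|e\|^r.$$
Polarizing (16) gives $|F_j''[\Delta,e^-]|\lesssim(S_0[\Delta]\,S_j[e^-])^{1/2}$. Integrating along the segment and using (21), we get
$$|\langle e^-,F_j'(y)-F_j'(x)\rangle|\lesssim\big(Km_j^{2-r-r/q}\|e\|^rD_H(y,x)\big)^{1/2}.$$
Since $1\le m_j\le n$, we have $m_j^{2-r-r/q}\le\max\{1,n^{2-r-r/q}\}$. Summation over $j$ and Young's inequality give (20). □

For $r\le2$, inequality (20) allows us to embed the kernel in a norm. The next lemma is a homogeneous version of the extension formula of Azagra, Le Gruyer and Mudarra [3]. Put
$$\tilde H(x)=\frac{H(Rx)}{MR^r},\qquad\tilde P=P/R,\qquad Z=\mathbb R\oplus_pX,\qquad\hat y=(1,y)\in Z.$$

**Lemma 3.7.** *Let $r=p\le2$. There is a convex, even, $p$-homogeneous function $\Psi:Z\to[0,\infty)$ such that*
$$\Psi(\hat y)=(11+\tilde H(y))^p\quad(y\in\tilde P),\qquad\Psi(z+e)+\Psi(z-e)-2\Psi(z)\le c\|e\|^p\quad(z,e\in Z).$$
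*The constant $c$ depends only on $p$ and $q$. Moreover, $0\le\tilde H\le4$ on $\tilde P$.*

*Proof.* The function $\tilde H$ satisfies (20) on $\tilde P$ with constant $1$, and it vanishes at $0$ together with its derivative. Taking $x=0$ and $e=2y$ gives $0\le\tilde H\le4$. Taking $x=0$ and unit vectors $e$ then gives $\|\tilde H'\|\le5$.

For $y\in\tilde P$ put $\nu_y=11+\tilde H(y)$, and define a linear functional on $Z$ by
$$\ell_y(t,x)=t\nu_y+\langle x-ty,\tilde H'(y)\rangle.$$
Then $\|\ell_y\|\le25$, $\ell_y(\hat y)=\nu_y$, and $\ell_x(\hat y)\ge1$ for all $x,y\in\tilde P$.

Let $e=(t,e_0)\in Z$ with $\|e\|\le1/25$. Write $\hat y+e=(1+t)(1,y+e_1)$, where $\|e_1\|\le4\|e\|$. By (20),
$$(\ell_x-\ell_y)(1,y+e_1)=-D_{\tilde H}(y,x)+\langle e_1,\tilde H'(x)-\tilde H'(y)\rangle\le\|e_1\|^p.$$
Thus $0\le\ell_x(\hat y+e)\le\nu_y+\ell_y(e)+32\|e\|^p$. Taylor's formula gives an absolute constant $A$ such that
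$$|\ell_x(\hat y+e)|^p\le\nu_y^p+p\nu_y^{p-1}\ell_y(e)+A\|e\|^p=:\Gamma_y(\hat y+e).\tag{22}$$
After increasing $A$, this also holds for $\|e\|\ge1/25$, because all the other terms are then $O(\|e\|^p)$.

Let $\Psi$ be the largest convex function lying below all the functions $z\mapsto|\lambda|^p\Gamma_y(z/\lambda)$, where $y\in\tilde P$ and $\lambda\ne0$. It is even and $p$-homogeneous. By (22), $\Psi\ge|\ell_x|^p$ for each $x\in\tilde P$. Hence $\Psi\ge0$ and $\Psi(\hat y)=\nu_y^p$.

Each function in the family is affine plus $A\|z-\lambda\hat y\|^p$. By (6) its second differences are at most $c\|e\|^p$. The constant is the same for all $I$ and $K$, by Lemma 2.5 applied to the $\ell_p$-sum of all the spaces $Z$.

Finally, $\Psi(z)$ is the infimum of the averages $\sum_i\alpha_i\Gamma_i(z_i)$, where the $\Gamma_i$ belong to the family and $z=\sum_i\alpha_iz_i$ is a convex combination. Shifting all the $z_i$ by $\pm e$ transfers the second difference bound to $\Psi$. □

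**Theorem 3.8.** *Let $1<r\le3$ and $2\le q<\infty$, and put $\gamma_0=\max\{1,r-1+r/q\}$. There is a separable Banach space $E$, $q$-uniformly convex and $\min\{r,2\}$-uniformly smooth, with the following property.*

*For every $\varepsilon>0$ there is $c>0$ such that, for every $N\ge1$, there are a compact convex subset $C$ of the unit ball and a kernel $h$ on $C$ for which every $N$-query method, deterministic or randomized, has error at least*
$$cN^{-\gamma_0-\varepsilon}$$
*with probability at least $5/6$ on some $f\in\mathcal F(C,h)$. If $r\le2$, then $h=\frac12\|\cdot\|^2$. If $r>2$, then $h$ is of order $r$ with constant $1$.*

*Proof.* We use the construction above for all pairs $(I,K)$.

**Step 1: the case $r>2$.** Let $E$ be the $\ell_2$-sum of all the spaces $X$. It has the required geometry by Lemma 2.5.

For a given pair $(I,K)$, let $C=\tilde P$ in the corresponding summand. Take $h=\tilde H$ and the objectives $f_\sigma(R\,\cdot)/(160MR^r)$, each composed with the projection onto that summand. By (16) and Lemma 3.6(1), $h$ is a kernel of order $r$ with constant $1$, and these objectives belong to $\mathcal F(C,h)$.

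**Step 2: the space when $r=p\le2$.** Let $E$ be the $\ell_p$-sum of all the spaces $Z$, and denote the sum norm by $\|\cdot\|_0$. Renorm $E$ by
$$\|z\|^p=\|z\|_0^p+\sum_{I,K}\Psi_{I,K}(z_{I,K}).$$
Each $\Psi^{1/p}$ is a seminorm, and Lemma 3.7 at $z=0$ gives $\Psi\le\frac c2\|\cdot\|_0^p$. So $\|\cdot\|$ is an equivalent norm.

It satisfies (6), by Lemmas 2.4(3), 2.5 and 3.7. Hence it is $p$-uniformly smooth. By Lemma 2.4(2) for $\|\cdot\|_0$ and the convexity of the added terms,
$$\Big\|\frac{z+z'}2\Big\|^p\le1-c'\|z-z'\|^q\qquad\text{whenever }\|z\|,\|z'\|\le1.$$
Hence it is $q$-uniformly convex.

**Step 3: the objectives when $r\le2$.** Fix $(I,K)$. For $y\in\tilde P$,
$$\tfrac12\|\hat y\|^2=\Theta\big(\|\hat y\|_0,\,11+\tilde H(y)\big),\qquad\Theta(s,t)=\tfrac12(s^p+t^p)^{2/p}.$$
On $s\ge0$, $t\ge1$, the function $\Theta(s,t)-t$ is convex and nondecreasing in both variables, since $\partial_t\Theta\ge t$. Therefore $y\mapsto\frac12\|\hat y\|^2-\tilde H(y)$ is convex on $\tilde P$.

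Since $\|\hat y\|\le17$, the set $C=\{\hat y/17:y\in\tilde P\}$ lies in the unit ball. Let $\pi$ be the projection of $E$ onto $X$. By (16), the functions
$$z\mapsto\frac{f_\sigma(17R\,\pi z)}{17^2\cdot160\,MR^r}$$
belong to $\mathcal F(C,\frac12\|\cdot\|^2)$.

**Step 4: hiding the branch.** In both cases a method on $C$ amounts, after a known rescaling, to a method for $f_\sigma$ on $P$. Suppose that $n\ge6(N+1)$. Fix the random seed of the method and choose $\sigma$ uniformly at random. Let $x^1,\dots,x^N\in P$ be the queries and $x^{N+1}$ the output. Let $\mathcal E_i$ be the event that $x^i_{\sigma_{3i-2}}<1$.

By Lemma 3.4 and induction, the event $\mathcal E_1\cap\dots\cap\mathcal E_{i-1}$ is determined by $\sigma_{3i-3}$, and on this event so is $x^i$. Here $\sigma_0$ is the empty word. At most $n$ of the $n^2$ children of $\sigma_{3i-3}$ have a coordinate of $x^i$ that is at least $1$. So $\mathcal E_i$ fails with conditional probability at most $1/n$.

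All $N+1$ events thus hold with probability at least $5/6$. In that case Lemma 3.4 gives
$$f_\sigma(x^{N+1})-\min_Pf_\sigma\ge n-3N-3\ge n/2.$$
Averaging over the seed, we find one branch for which this inequality holds with probability at least $5/6$.

**Step 5: the exponent.** By Lemma 3.6, $MR^r\lesssim K^2n^{\gamma_0+1}$. The error on the rescaled objective is therefore $\gtrsim K^{-2}n^{-\gamma_0}$.

Choose $I\ge3/\varepsilon$, and then the least $K\ge4$ with $K^I\ge6(N+1)$. Then $n=O(N)$ and $K=O(N^{1/I})$, with constants depending only on $I$. The factor $K^{-2}$ and the powers of $\log K$ are absorbed by $N^{-\varepsilon}$. □

Call an exponent $\alpha$ *attainable* for $(r,q)$ if, in every smooth $q$-uniformly convex space $E$, deterministic $N$-query methods achieve error $cMN^{-\alpha}$ on $\mathcal F(C,h)$. This is required for all $N$, all $C$ in the unit ball and all kernels of order $r$ with constant $M$, with $c$ independent of these.

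**Corollary 3.9.** *For $1<r\le3$ and $2\le q<\infty$, the supremum of the attainable exponents is $\gamma(r,q)$. For $r\le2$ it is attained. It also remains the same for $r\le2$ if we allow only $r$-uniformly smooth spaces and the kernel $\frac12\|\cdot\|^2$.*

*Proof.* Theorem 3.2 gives the rates. Theorem 3.8 shows that no exponent above $\gamma_0$ is attainable, and $\gamma_0\le2$ when $r\le2$. No exponent above $2$ is attainable either. Indeed, on the unit ball of $\ell_2$, deterministic methods for convex functions with $1$-Lipschitz gradient have worst-case error at least $cN^{-2}$; see [9]. □

**Corollary 3.10.** *There is a $2$-uniformly convex and uniformly smooth Banach space in which no method with feasible queries has worst-case error $O(N^{-1-\varepsilon})$, for any $\varepsilon>0$, uniformly over the compact convex subsets of the unit ball and the potential bifunctions satisfying (2) with $c_1=c_2=\frac12$. The same is true for the gap $\sup_{y\in C}(-g(\hat x,y))$.*

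*Proof.* Take $(r,q)=(4/3,2)$ in Theorem 3.8 and apply Lemma 2.3. The gap is at least $f(\hat x)-\min_Cf$. □

**Remark 3.11.** The algorithm of [11] also evaluates $g(\theta,\cdot)$ at points $\theta\notin C$. Extend the bifunction by $g(\theta,y)=\langle y-\theta,f'(\Pi_C\theta)\rangle$, where $\Pi_C$ is the generalized projection. Each evaluation is then one feasible query. For this extension, Corollary 3.10 covers every choice of inertial parameters, step sizes and hybrid steps, provided the final point is taken in $C$.

## 4. Examples

**Example 4.1.** Consider (2) on $r$-uniformly smooth, $q$-uniformly convex spaces. By Corollary 3.9, an exponent above $1$ can be guaranteed in all such spaces exactly when $r>2q/(q+1)$. The table gives some values.

| $(r,q)$ | $(4/3,\,2)$ | $(3/2,\,2)$ | $(3/2,\,3)$ | $(2,\,4)$ | $(2,\,2)$ |
|---|---|---|---|---|---|
| $\gamma(r,q)$ | $1$ | $5/4$ | $1$ | $3/2$ | $2$ |

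**Example 4.2.** The exponent $2$ is reached, up to $\varepsilon$, as soon as $r\ge3q/(q+1)$. This includes every kernel with a bounded, positive semidefinite, Lipschitz Hessian, whatever $q$ is. It also includes $h=\|\cdot\|^q$ on $L^q$ for $2\le q<\infty$, which has order $\min\{q,3\}$.

For $q>2$, the space given by Theorem 3.8 with $r=2$ has the same power types of convexity and smoothness as $L^q$. Yet its squared norm allows only the exponent $1+2/q$. So these power types alone do not determine the rate for an individual kernel.

## 5. Conclusion

For potential equilibrium problems with feasible first-order queries, we determined the worst-case exponent under a Lipschitz-type condition with a known kernel of order $r\in(1,3]$ in smooth $q$-uniformly convex spaces. Uniform convexity and uniform smoothness alone do not guarantee that inertia improves the exponent. Regularity of the kernel beyond order two does improve it, and can restore the Hilbert space value.

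The bounds match up to a factor $N^\varepsilon$. They concern the worst space and kernel of each type, and particular spaces may allow faster methods. For $2<r<3q/(q+1)$ our extremal kernel is not a squared norm, and we do not know whether it can be chosen to be one.
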